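# The cost of explaining classifiers with measures of association: quadratic separations and locally decodable codes

Claude

*Autonomous unpublished manuscript*

**Keywords:** Explainability; Sensitivity measures; Curse of dimensionality; Locally decodable codes

**Abstract.** The number of evaluations of a black-box classifier needed to estimate the probabilistic sensitivity measures of many feature groups is characterized. The law of the features is known but arbitrary, each group has $s$ features with at most $K$ cells each, and the error is averaged over the groups. For the squared Euclidean separation, $O(\varepsilon^{-4}s\log K)$ evaluations are shown to give error $\varepsilon$, whatever the number of features and groups. For a continuous separation measurement on a finite label set, it is proven that the worst-case cost is polynomial in $s$ at every fixed accuracy if and only if the separation is quadratic in the conditional probabilities. More generally, up to constants and changes of accuracy, the cost of a separation of degree $t$ is the largest message length of a $t$-query locally decodable code of length of order $K^s$. For the 1-norm and Kuiper separations, $K^s/(2\,s!)$ evaluations can be necessary at accuracy $K^{-3/2}/5$, even for adaptive procedures, when $K\ge4$ is a power of two and $s\ge6$.

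## 1. Introduction

Analysts who rely on a black-box classifier need to know which features its forecasts depend on. Permutation importance (Breiman, 2001) and Shapley attributions (Lundberg and Lee, 2017) are common answers. Measures of statistical association are another, and they have the advantage of involving only inputs that can actually occur.

Borgonovo et al. (2023) develop this approach for non-ordered labels. They score a feature by the expected separation between the marginal and conditional probability mass functions of the label. Their Xi-method compares the scores of the true labels with those of the forecasts, for instance through the mean absolute deviation (MAD).

That work leaves two matters open. First, the analyst may choose any separation measurement, and the three proposed ones (1-norm, squared 2-norm and Kuiper) have the same guarantees. Second, a group of $s$ features with $K$ cells each has $K^s$ cells, so the estimator suffers from a curse of dimensionality in $s$. Conditional sampling avoids the curse for one group. Repeating it for every group, however, makes the cost proportional to the number of groups.

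We show that the two matters are linked: the choice of separation decides whether the cost can be made polynomial in $s$. We take the feature law as known, count only evaluations of the classifier, and measure the error by the MAD over a weighted list of groups. The classifier and the dependence among the features are arbitrary. The results are as follows.

1. For the squared 2-norm, $N$ evaluations give an error of order $(s\log K/N)^{1/4}$. Non-adaptive designs cannot improve this rate beyond logarithmic factors when $\log^2N\lesssim s\log K\le N$. A version without partitions holds for features with a square-integrable copula density (Theorem 4).
2. The cost of any continuous separation is governed by its polynomial degree, through an equivalence with locally decodable codes (Theorem 6). In the worst case over feature laws and lists of groups, quadratic separations have cost linear in $s$ and all others have superpolynomial cost (Corollary 7).
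3. For the 1-norm and Kuiper separations, no procedure with cost polynomial in $1/\varepsilon$ improves on the exponent of $K^s$ in the cost of the plug-in estimator (Theorem 9).

Section 2 defines the cost and reviews earlier work. Section 3 contains the classification. Section 4 applies it to the Xi-method, and Section 5 to specific separations. Section 6 discusses limitations. The proofs are in Section 7.

## 2. Sensitivity measures of feature groups and their cost

Let $\mathbf X=(X_1,\dots,X_{n_X})$ be a random vector and let $\Lambda=g(\mathbf X)$, where $g$ is a measurable map into a set $\mathcal L$ of $n_L\ge2$ labels. Let $\Delta$ be the simplex of probability mass functions (pmfs) on $\mathcal L$. We write $[m]=\{1,\dots,m\}$, and $\log$ is the natural logarithm.

**Definition 1.** A *separation measurement* is a continuous function $\zeta:\Delta\times\Delta\to[0,\infty)$ that vanishes exactly on the diagonal. Its *degree*, $\deg\zeta$, is the least $t$ such that $\zeta(p,\cdot)$ is a polynomial of degree at most $t$ on $\Delta$ for every $p$. The degree is infinite if no such $t$ exists.

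For interior $p$ the function $\zeta(p,\cdot)$ cannot be affine, so $\deg\zeta\ge2$. We call $\zeta$ *quadratic* if equality holds. The separations of Borgonovo et al. (2023) are
$$
\zeta^1(p,q)=\|p-q\|_1,\qquad \zeta^2(p,q)=\|p-q\|_2^2,\qquad \zeta^{\rm KU}(p,q)=\operatorname{range}(p-q).
$$

Each feature comes with a finite partition of its range. For a group $S\subseteq[n_X]$, let $Z_S$ record the cells of the features in $S$. Let $p$ be the pmf of $\Lambda$ and $p_S$ its conditional pmf given $Z_S$. The sensitivity measure of the group is
$$
\xi_S=\mathbb E\,\zeta(p,p_S). \tag{1}
$$

An *instance* consists of the law of $\mathbf X$, the partitions, and probability weights $(w_S)$ on the groups. It has *resolution* $M\ge2$ if $Z_S$ takes at most $M$ values whenever $w_S>0$. A *procedure* knows the instance, evaluates $g$ at $N$ points, and returns estimates $(\widehat\xi_S)$. It may be randomized and, unless stated otherwise, adaptive. Its *risk* is
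$$
\sup_g\ \mathbb E\sum_S w_S\,|\widehat\xi_S-\xi_S|. \tag{2}
$$

**Definition 2.** The *cost* $\mathcal N^\zeta(M,\varepsilon)$ is the least $N$ such that every instance of resolution $M$ admits a procedure with $N$ evaluations and risk at most $\varepsilon$.

Groups of $s$ features with $K$ cells have resolution $K^s$. Conversely, a variable with $K^s$ values can be written as a group of $s$ digits in base $K$. Hence $\mathcal N^\zeta(K^s,\varepsilon)$ is exactly the worst-case cost for weighted lists of such groups.

The next example adapts the argument of Simon (1997). It shows why the error is averaged and why the evaluation points must be chosen.

**Example 3.** Let $W$ be uniform on $\mathbb F_2^{s+1}$. For $v\ne0$, let the feature $X_v$ be the unordered pair $\{W,W+v\}$, which has $M=2^s$ values. For labels $\pm1$ and $\zeta=\zeta^2$,
$$
\xi_v=\tfrac14+\tfrac14\,\mathbb E[g(W)g(W+v)]-\tfrac12\,(\mathbb E\,g(W))^2 . \tag{3}
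$$
If $g$ is a uniformly random function, all the $\xi_v$ are close to $1/4$ with high probability. If $g$ is uniformly random subject to having period $v$, then $\xi_v$ is close to $1/2$. The two cases cannot be distinguished until two evaluated points differ by $v$. This event has probability $O(N^2/M)$ if $v$ is random, and also if $v$ is known but the points are i.i.d. Thus order $\sqrt M$ evaluations are needed to make the *maximum* error small. As many i.i.d. observations are needed for even one feature.

The baseline is the given-data estimator (Plischke et al., 2013; Borgonovo et al., 2023). For $\zeta^1$ and $\zeta^{\rm KU}$, its error is at most three times the 1-norm error of the empirical pmf of $(Z_S,\Lambda)$. The latter has mean at most $\sqrt{n_LM/N}$, so for these separations
$$
\mathcal N^\zeta(M,\varepsilon)\le\lceil 9n_LM/\varepsilon^2\rceil . \tag{4}
$$
From i.i.d. samples, 1-norm distances can be estimated with only a logarithmic saving over the plug-in rule (Jiao et al., 2018).

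When the model can be evaluated at will, pick-freeze designs estimate the variance-based index of a chosen group (Saltelli, 2002; Kucherenko et al., 2012). Replicated designs share evaluations among low-order indices of independent inputs (Castaings et al., 2012; Tissot and Prieur, 2015). For independent inputs, total variance-based indices form a coverage function, and such functions can be learned on average (Feldman and Kothari, 2014). Nadimpalli and Patel (2024) share $\exp(\widetilde O(\sqrt s))$ evaluations among all groups to test how well $s$ independent uniform bits predict a label. Karakulev and Singh (2026) also isolate the cost of labels by taking the feature law as known, for variance-based importance and restricted classes of rules. We know of no earlier classification of separation measurements by cost.

## 3. The cost of a separation measurement

### 3.1. The squared 2-norm

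Let $P_S$ denote conditional expectation given $Z_S$. It is an orthogonal projection on the square-integrable functions of $\mathbf X$, and its rank is at most $M$. Write $\mathbb 1_l$ for the indicator of $\{g=l\}$. For $\zeta^2$ we have $\xi_S=c_S-\|p\|_2^2$, where
$$
c_S=\mathbb E\|p_S\|_2^2=\operatorname{tr}(P_S\rho_g),\qquad \rho_g=\sum_{l\in\mathcal L}\mathbb 1_l\otimes\mathbb 1_l. \tag{5}
$$
The operator $\rho_g$ is positive and has trace one, so it is a density matrix. This suggests the following non-adaptive procedure with $N=2n$ evaluations.

1. Draw groups $S_1,\dots,S_n$ independently from $w$.
2. For each $j$, draw two copies of $\mathbf X$ that share the value of $Z_{S_j}$ and are conditionally independent given it. Let $Y_j$ be the indicator that their labels agree.
3. Minimize $\sum_j(Y_j-\operatorname{tr}(P_{S_j}\rho))^2$ over positive operators $\rho$ of trace at most one on the span of the ranges of the $P_S$. Call the minimizer $\widehat\rho$.
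4. Return $\widehat\xi_S=\operatorname{tr}(P_S\widehat\rho)-\|\widehat p\|_2^2$, where $\widehat p$ is the empirical pmf of the first labels of the pairs.

Most groups are never sampled. Their measures are predicted from those of the others. That a density matrix fitted to few measurements predicts most other measurements is the insight of Aaronson (2007). We prove the version we need through Rademacher averages, as in Cheng et al. (2016).

**Theorem 4.** *Let $\zeta=\zeta^2$. There are absolute constants $c,C>0$ such that the following hold.*

*(i) On every instance of resolution $M$, the procedure above has risk at most*
$$
6\left(\lceil\log M\rceil/n\right)^{1/4}.
$$

*(ii) Use no partitions, so that $Z_S=(X_i)_{i\in S}$, and let $w$ be supported on groups of at most $s$ features. Suppose that $\mathbf X$ has a density $\pi$ with respect to the product $\mu$ of its marginals, and that $\kappa=\int\pi^2d\mu<\infty$. Then some non-adaptive procedure with $2n$ evaluations has risk at most*
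$$
C\left(s\log(2\kappa n)/n\right)^{1/4}.
$$

*(iii) Let $N\ge64$ and $C\log^2N\le\log M\le N$. On some instance of resolution $M$, every non-adaptive procedure with $N$ evaluations has risk at least*
$$
c\,(\log M/N)^{1/4}(\log N)^{-3/2}.
$$

Parts (i) and (ii) also cover a model $f$ with values in $[0,1]$. Take $\Lambda=\mathbb 1\{V\le f(\mathbf X)\}$, with $V$ an independent uniform variable. Then $\xi_S=2\operatorname{Var}\mathbb E[f\mid Z_S]$, which is twice the unnormalized closed Sobol' index.

### 3.2. General separations

A binary $(t,\delta,\eta)$-*locally decodable code* (LDC) encodes $n$ bits into $m$ bits. Any message bit can be recovered with probability at least $1/2+\eta$ by reading $t$ positions non-adaptively, even if $\delta m$ positions are corrupted (Katz and Trevisan, 2000). We use the following normal form. By Lemma 12, it is equivalent to this definition up to constants.

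**Definition 5.** A *$t$-query code* of length $m$ and dimension $n$ consists of maps $C_1,\dots,C_t:\{\pm1\}^n\to\{\pm1\}^m$ and, for each $j\in[n]$, a random tuple $U_j=(U_{j1},\dots,U_{jt})\in[m]^t$ with uniform marginals. Put
$$
\beta_j(\sigma)=\mathbb E\prod_{k=1}^tC_k(\sigma)_{U_{jk}}.
$$
The *advantage* of the code is $n^{-1}\sum_j\mathbb E[\sigma_j\beta_j(\sigma)]$, with $\sigma$ uniform on $\{\pm1\}^n$. For $0<\gamma\le1$, let $D_t(m,\gamma)$ be the largest dimension of such a code with advantage at least $\gamma$.

**Theorem 6.** *Let $\zeta$ be a separation measurement.*

*(i) For every integer $t$ with $2\le t\le\deg\zeta$ there is $c>0$ such that, for all $m$ and $\gamma$,*
$$
\mathcal N^\zeta(t2^tm,\ c\gamma)\ \ge\ \tfrac16\gamma^2D_t(m,\gamma).
$$

*(ii) For every $\varepsilon>0$ there are integers $A$ and $t$, with $2\le t\le\deg\zeta$, and a number $\gamma>0$ such that, for all $M$,*
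$$
\mathcal N^\zeta(M,\varepsilon)\ \le\ A\,D_t(AM,\gamma).
$$
*This bound is attained by a non-adaptive procedure.*

Two-query codes need exponential length (Kerenidis and de Wolf, 2004), whereas three-query codes do not (Efremenko, 2012). This difference produces the following dichotomy.

**Corollary 7.** *For every separation measurement $\zeta$ there are $c,C,\varepsilon_0>0$ such that the following hold.*

*(a) If $\zeta$ is quadratic, then for $\varepsilon\le\varepsilon_0$ and $M\ge16$,*
$$
c\log M\le\mathcal N^\zeta(M,\varepsilon)\le C\varepsilon^{-4}\log M+n_0,
$$
*where $n_0$ depends only on $\zeta$ and $\varepsilon$.*

*(b) If $\zeta$ is not quadratic, then for all $K\ge2$ and all large $s$,*
$$
\mathcal N^\zeta(K^s,\varepsilon_0)\ge\exp\big(c\,(\log s)^2/\log\log s\big).
$$

*(c) If $\zeta$ has infinite degree, then $\mathcal N^\zeta(M,\varepsilon)\le M^{o(1)}$ for every fixed $\varepsilon$ if and only if there is no family of binary LDCs with fixed $(t,\delta,\eta)$, unbounded message length and polynomial length.*

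*In particular, for fixed $K\ge2$, the cost is polynomially bounded in $s$ at every fixed accuracy if and only if $\zeta$ is quadratic.*

Better codes improve part (b) automatically. The binary three-query codes announced in a recent preprint (arXiv:2612.15483, Theorem 25) raise it to $\exp(\exp(c\sqrt{\log s}))$. None of our statements relies on that preprint.

## 4. Application: the Xi-method with few labels

Consider a table of feature vectors for which true labels or forecasts are expensive. Take the law of $\mathbf X$ to be the empirical law of the table, and include the row number as a feature. The true label $L$ and the forecast $\Lambda$ are then both functions of $\mathbf X$. The resulting measures $\xi^L_S$ and $\xi^\Lambda_S$ are the dataset and prediction explanations that the Xi-method would compute from the fully labelled table.

The feature law is known in this setting. Step 2 of the procedure draws a random row and then a random row in the same cell. Two applications of Theorem 4(i) give the following.

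**Corollary 8.** *Let $\zeta=\zeta^2$, and let $w$ be any weights on groups of at most $s$ features with $K$ cells each. Labels and forecasts at $2n$ rows suffice to obtain*
$$
\mathbb E\sum_Sw_S\Big|(\widehat\xi^\Lambda_S-\widehat\xi^L_S)-(\xi^\Lambda_S-\xi^L_S)\Big|\le12\left(\lceil s\log K\rceil/n\right)^{1/4},
$$
*whatever the numbers of rows, features and classes.*

By Markov's inequality, the analyst recovers the discrepancy between model and data for all groups outside a set of small weight.

## 5. Test cases: the 1-norm, the Kuiper distance and divergences

The 1-norm is the separation used most in Borgonovo et al. (2023). For it, and for the Kuiper distance, the curse of dimensionality appears on an explicit instance with all groups weighted equally.

**Theorem 9.** *Let $K\ge4$ be a power of two and $s\ge6$. Let $W$ be uniform on $\mathbb F_K^{s+1}$, let the features be all nonzero linear forms in $W$, and let $w$ be uniform on all groups of $s$ features. For $\zeta^1$ and $\zeta^{\rm KU}$, every procedure with risk at most $K^{-3/2}/5$ uses*
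$$
N>\frac12\binom{K+s-1}{s}\ge\frac{K^s}{2\,s!}
$$
*evaluations. This holds even if $g$ is known to be binary.*

At the same accuracy, $\zeta^2$ requires $O(sK^6\log K)$ evaluations on every instance. Moreover, suppose that $\mathcal N^\zeta(M,\varepsilon)\le CM^\alpha\varepsilon^{-\beta}$ for $\zeta^1$ or $\zeta^{\rm KU}$. Letting $K\to\infty$ in Theorem 9 gives $s\le\alpha s+3\beta/2$, and letting $s\to\infty$ gives $\alpha\ge1$. The exponent of $M$ in (4) is therefore optimal.

The Pearson and Kullback–Leibler divergences are unbounded near the boundary of $\Delta$. Theorem 6 and Corollary 7 apply to them if all class probabilities are known to be at least some $p_0\in(0,1/n_L]$. Indeed, the classifiers in the lower bound can be given a uniform marginal, and in the upper bound one projects $\widehat p$ onto the allowed set. Table 1 collects the consequences.

**Table 1.** Worst-case cost in the group size $s$, for fixed $K$ and a fixed small accuracy. An asterisk indicates class probabilities bounded below.

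| Separation | Degree | Cost |
|---|---|---|
| Squared 2-norm, Pearson's $\chi^2$* | 2 | Linear |
| 1-norm, Kuiper, unsquared 2-norm | $\infty$ | Superpolynomial |
| Hellinger, Kullback–Leibler* (mutual information) | $\infty$ | Superpolynomial |

## 6. Final remarks

All separation measurements have the zero-independence property, but they differ in the cost of estimating many measures together. For a quadratic separation, the measures of different groups are so strongly constrained that a small sample of groups predicts the rest. For any other separation, a classifier can store superpolynomially many independent bits in them.

The results concern evaluations only. Step 3 is a convex program whose size can grow with the number of cells, and the feature law must be available, for instance as an unlabelled table. The lower bounds are worst-case statements, and we make no claim about typical datasets.

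Two questions remain. We do not know whether adaptive procedures can improve the exponent $1/4$ in Theorem 4. We also do not determine the exact growth of the cost of non-quadratic separations at fixed accuracy. Theorem 6 shows that this is equivalent to the open problem of finding the optimal length of LDCs with three or more queries.

## 7. Proofs

Throughout, $\sigma_1,\sigma_2,\dots$ are independent fair signs. For a class $\mathcal F$ of functions on groups, put
$$
\mathcal R_n(\mathcal F)=\max_{S_1,\dots,S_n}\ \mathbb E\sup_{f\in\mathcal F}\frac1n\sum_{j=1}^n\sigma_jf(S_j).
$$
We use symmetrization, contraction and Massart's lemma as in Shalev-Shwartz and Ben-David (2014, Chapter 26). The last states that $\mathbb E\max_{y\in B}n^{-1}\langle\sigma,y\rangle\le\sqrt{2\log|B|/n}$ for finite $B\subseteq[-1,1]^n$. It also shows that $D_t(m,\gamma)$ is finite.

**Lemma 10.** *Let $\mathcal F$ be a compact class of $[0,1]$-valued functions on groups, and let $f^*\in\mathcal F$. Let $(S_j,Y_j)$, $j\le n$, be i.i.d. with $S_j\sim w$, $Y_j\in[0,1]$ and $\mathbb E[Y_j\mid S_j]=f^*(S_j)$. The least squares fit $\widehat f\in\mathcal F$ satisfies*
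$$
\mathbb E\sum_Sw_S|\widehat f(S)-f^*(S)|\le2\sqrt{\mathcal R_n(\mathcal F)}.
$$

**Proof.** Let $R$ and $R_n$ be the expected and empirical squared losses. Then
$$
\sum_Sw_S(\widehat f(S)-f^*(S))^2=R(\widehat f)-R(f^*)\le\sup_f(R-R_n)(f)+(R_n-R)(f^*).
$$
The last term has mean zero. The squared loss is 2-Lipschitz on $[0,1]$, so symmetrization and contraction bound the mean of the supremum by $4\mathcal R_n(\mathcal F)$. The Cauchy–Schwarz inequality concludes the proof. □

**Lemma 11.** *If $P_1,\dots,P_n$ are orthogonal projections of rank at most $M$, with $M\ge2$, then $\mathbb E\|\sum_j\sigma_jP_j\|\le\sqrt{2en\lceil\log M\rceil}$.*

**Proof.** The noncommutative Khintchine inequality (Lust-Piquard, 1986; Mackey et al., 2014) states that
$$
\mathbb E\operatorname{tr}\Big(\sum_j\sigma_jA_j\Big)^{2k}\le(2k-1)^k\operatorname{tr}\Big(\sum_jA_j^2\Big)^k
$$
for symmetric matrices $A_j$ and integers $k\ge1$. The operator $\sum_jP_j$ has norm at most $n$ and trace at most $nM$. Hence the expected norm is at most $\sqrt{2kn}\,M^{1/(2k)}$. Take $k=\lceil\log M\rceil$. □

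**Proof of Theorem 4.** (i) We have $\mathbb E[Y_j\mid S_j]=c_{S_j}$. By (5), the function $S\mapsto c_S$ belongs to the class fitted in Step 3, since compressing $\rho_g$ to the span of the ranges does not increase its trace. Also $\operatorname{tr}(A\rho)\le\|A\|$ for every admissible $\rho$. Lemma 11 therefore gives $\mathcal R_n\le\sqrt{2e\lceil\log M\rceil/n}$. Finally,
$$
\mathbb E\big|\|\widehat p\|_2^2-\|p\|_2^2\big|\le2\,\mathbb E\|\widehat p-p\|_2\le2n^{-1/2}.
$$
The claim follows from Lemma 10, because $2(2e)^{1/4}+2<6$.

(ii) In Step 3, fit instead over the closure $\mathcal F$ of the functions $S\mapsto c_S(g)$, with $g$ ranging over all classifiers. It suffices to show that $\mathcal R_n(\mathcal F)\le C\sqrt{s\log(2\kappa n)/n}$.

Let $e_g$ be the one-hot vector of the label, and let $\phi(v)=\|v\|_2^2/\|v\|_1$ on nonnegative vectors, with $\phi(0)=0$. Then
$$
c_S(g)=\int\phi(v(x_S))\,d\mu_S,\qquad v(x_S)=\int\pi e_g\,d\mu_{S^c}.
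$$
Differentiation gives $|\phi(v)-\phi(v')|\le2\|v-v'\|_2+\big|\|v\|_1-\|v'\|_1\big|$.

Draw $m=\lceil2\kappa n\rceil$ values independently from each marginal, and form the product grid indexed by $[m]^{n_X}$. Let $\nu$ give the grid point $x$ the mass $\pi(x)m^{-n_X}$. Its total mass has mean one. Let $\widetilde P_S$ be the projection in $L^2(\nu)$ onto functions of the indices in $S$, which has rank at most $m^s$. Then
$$
\widetilde c_S(g):=\sum_l\|\widetilde P_S\mathbb 1_l\|_{L^2(\nu)}^2
$$
is the grid average of $\phi(\widetilde v(x_S))$, where $\widetilde v$ averages $\pi e_g$ over the indices outside $S$.

This inner average is a mixture of averages along cyclically shifted diagonals of the grid. Given $x_S$, each of those is a mean of $m$ i.i.d. terms. Hence $\widetilde v$ and $\|\widetilde v\|_1$ both have mean squared error at most $\kappa/m$, and
$$
|\mathbb E\,\widetilde c_S(g)-c_S(g)|\le3\sqrt{\kappa/m}\quad\text{for every fixed }g.
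$$
Choose any classifier $g_\sigma$ for each sign vector $\sigma$, independently of the grid. On each grid, $\sum_j\sigma_j\widetilde c_{S_j}(g_\sigma)$ is at most $\|\sum_j\sigma_j\widetilde P_{S_j}\|$ times the mass of $\nu$. Taking expectations and using Lemma 11,
$$
\mathbb E\,\frac1n\sum_j\sigma_jc_{S_j}(g_\sigma)\le\sqrt{2e\lceil s\log m\rceil/n}+3\sqrt{\kappa/m}.
$$
This is the required bound.

(iii) Set
$$
d=\lceil\log_2N\rceil+1,\quad k=2d^2,\quad r=\Big\lfloor\frac{\log_2M}{2k}\Big\rfloor,\quad m=12\big\lceil\sqrt{N/r}\,\big\rceil,\quad\tau=(16km)^{-1/2}.
$$
For $C$ large we have $1\le r\le N$, and $N\ge64$ gives $m\le2^d$.

*1) A sparse graph.* Since $m^{2d-1}<2^k$, we can greedily choose $h_1,\dots,h_m\in V=\mathbb F_2^k$ so that any $2d$ or fewer are linearly independent. Join each $x\in V$ to the points $x+h_i$.

Consider a subgraph of minimum degree at least $d$. From any of its vertices there are at least $d(d-1)\cdots(d-i+1)$ paths of length $i\le d$ with distinct generators. These paths use at least $\binom di$ different sets of generators, and different sets lead to different endpoints. So the subgraph has at least $2^d>N$ vertices. Hence every nonempty set of at most $N$ vertices contains one with fewer than $d$ neighbours in the set.

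*2) The instance.* For $\theta\in\{\pm1\}^m$ let $\Sigma_\theta=I+\tau\sum_i\theta_iA_i$, where $A_i$ is translation by $h_i$. Its eigenvalues are $1+\tau\sum_i\theta_i\chi(h_i)$, with $\chi$ a character of $V$. By Hoeffding's inequality, some eigenvalue is below $1/2$ for at most a fraction $2^ke^{-2k}\le1/2$ of the $\theta$. Let $\Theta$ be the set of the others.

Draw $\theta=(\theta^1,\dots,\theta^r)$ uniformly from $\Theta^r$. Let $G$ be a centred Gaussian field on $V^{r+1}$, with coordinates numbered $0,\dots,r$ and covariance
$$
\Sigma=I\otimes\Sigma_{\theta^1}\otimes\cdots\otimes\Sigma_{\theta^r}.
$$
Let $W$ be a feature of weight zero, uniform on $V^{r+1}$, and let $g=\operatorname{sign}G(W)$. For $(a,i)\in[r]\times[m]$, let $X_{a,i}$ be the unordered pair formed by $W$ and its translate by $h_i$ in coordinate $a$. Give these $rm$ features equal weights. The resolution is at most $2^{k(r+1)}\le M$.

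The field consists of $2^k$ independent copies indexed by coordinate $0$. By (3) and the arcsine formula for Gaussian signs,
$$
\mathbb E\big|\xi_{a,i}-\tfrac14-b\,\theta^a_i\big|\le2^{-k/2}\le b/4,\qquad b=\frac{\arcsin\tau}{2\pi}. \tag{6}
$$

*3) Information in $N$ points.* We claim that every set $Q$ of at most $N$ points satisfies
$$
-\log\det\Sigma_Q\le4d\tau^2|Q|\log_2|Q|. \tag{7}
$$
We use induction on the number of tensor factors, the case of no factors being trivial. Split $Q$ into fibres $Q_x$ according to one coordinate $x$. Put the largest fibre first. By Step 1, the other values of $x$ can be ordered so that each has at most $d$ earlier neighbours.

Given the field on all the earlier slices, its covariance on slice $x$ is $v_x\Sigma'$. Here $\Sigma'$ is the product of the other factors, and $v_x$ is the corresponding conditional variance for the chosen factor. That factor has all eigenvalues at least $1/2$, so $v_x\ge\max(1/2,1-2d\tau^2)$. Thus $-\log v_x\le4d\tau^2$, and $v_x=1$ for the first fibre. Additional conditioning reduces covariances, so
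$$
\det\Sigma_Q\ge\prod_xv_x^{|Q_x|}\det\Sigma'_{Q_x}.
$$
Every fibre except the first satisfies $1+\log_2|Q_x|\le\log_2|Q|$. The induction hypothesis now gives (7).

*4) Conclusion.* Condition on the randomness of the procedure, which fixes the set $Q$ of evaluated points. Compare the law of $(\theta,G_Q)$ with that of independent fair signs and standard normal variables. Since $\Sigma$ has unit diagonal, (7) bounds the Kullback–Leibler divergence by
$$
r\log2+2d^2\tau^2N=r\log2+\frac N{16m}\le\frac{rm}8 .
$$
Let $\widehat\theta^a_i$ be $(\widehat\xi_{a,i}-1/4)/b$, clipped to $[-1,1]$. Under the reference law, $\mathbb E\exp(\langle\theta,\widehat\theta\rangle/2)\le e^{rm/8}$. The Donsker–Varadhan inequality then gives $\mathbb E\langle\theta,\widehat\theta\rangle\le rm/2$ under the true law.

So the mean absolute error of $\widehat\theta$ is at least $1/2$. By (6), the risk is at least $b/4\ge\tau/(8\pi)$, which is of order $(\log M/N)^{1/4}d^{-3/2}$. □

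**Proof of Theorem 6.** (i) *1) A nonzero difference.* A continuous function on $\Delta$ whose $t$-th differences vanish along all segments is a polynomial of degree less than $t$. This is Fréchet's classical theorem, and it follows by mollifying and differentiating. Since $\deg\zeta\ge t$, there are therefore $p,a\in\Delta$ and a vector $h$ with $a\pm th\in\Delta$ such that
$$
b:=\mathbb E\Big[y_1\cdots y_t\ \zeta\Big(p,\ a+h\sum_ky_k\Big)\Big]\ne0,
$$
where the $y_k$ are independent fair signs. By continuity we may assume that $\lambda:=\min_lp_l>0$. Then $a'=(p-\lambda a)/(1-\lambda)$ belongs to $\Delta$.

*2) The instance.* Take a code of dimension $n=D_t(m,\gamma)$ and advantage at least $\gamma$. The advantage is linear in the law of each $U_j$, and this law is subject to $tm$ linear equations. Passing to an optimal vertex, we may assume that $U_j$ takes at most $tm$ values.

With probability $1-\lambda$, set $W=X_1=\dots=X_n=*$. Otherwise, let $X_j=(U_j,E_j)$, where $E_j$ is independent of $U_j$ and uniform on the vectors of $\{\pm1\}^t$ with product one. Couple $X_j$ with $W$ by drawing $k$ uniformly from $[t]$ and setting
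$$
W=(k,U_{jk},E_{jk}).
$$
Since $t\ge2$, this makes $W$ uniform on $[t]\times[m]\times\{\pm1\}$ for every $j$. We can thus join the $n$ couplings by making the $X_j$ conditionally independent given $W$.

Give $X_1,\dots,X_n$ equal weights. Each has at most $tm2^{t-1}+1\le t2^tm$ values. Include $W$ and an independent uniform variable $V$ as features of weight zero.

*3) The classifiers.* For $\sigma\in\{\pm1\}^n$, let $g_\sigma$ use $V$ to generate a label by inversion. Its pmf is $a'$ if $W=*$, and $a+t\,e\,C_k(\sigma)_u\,h$ if $W=(k,u,e)$. The marginal pmf of the label is $p$.

Given $X_j\ne*$, the pmf of the label is $a+h\sum_ky_k$, where $y_k=E_{jk}C_k(\sigma)_{U_{jk}}$. Given $U_j$, the vector $y$ has density
$$
1+y_1\cdots y_t\prod_kC_k(\sigma)_{U_{jk}}
$$
with respect to independent fair signs. Hence
$$
\xi_j=b_0+\lambda b\,\beta_j(\sigma),
$$
where $b_0$ depends on neither $j$ nor $\sigma$.

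*4) Counting.* Let $c=\lambda|b|/2$, and suppose that a procedure with $N$ evaluations has risk at most $c\gamma$. Let $\widehat\beta_j$ be $(\widehat\xi_j-b_0)/(\lambda b)$, clipped to $[-1,1]$. Then $\mathbb E\,n^{-1}\langle\sigma,\widehat\beta\rangle\ge\gamma/2$.

At any given point, $g_\sigma$ takes at most two values as $\sigma$ varies. So, once the randomness of the procedure is fixed, $\widehat\beta$ takes at most $2^N$ values. Massart's lemma gives $\gamma/2\le\sqrt{2N\log2/n}$, and hence $N\ge\gamma^2n/6$.

(ii) *1) Reduction to moments.* There are an integer $t$ with $2\le t\le\deg\zeta$ and continuous functions $B_{\mathbf l}$, for $\mathbf l\in\mathcal L^t$, such that
$$
\Big|\zeta(p,q)-\sum_{\mathbf l}B_{\mathbf l}(p)\,q_{l_1}\cdots q_{l_t}\Big|\le\varepsilon/3\quad\text{on }\Delta\times\Delta. \tag{8}
$$
If the degree is infinite, use Bernstein polynomials. If it is finite, take $t=\deg\zeta$ and homogenize, which makes (8) exact. In that case the coefficients are fixed linear combinations of finitely many values of $\zeta(p,\cdot)$, so they are continuous.

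Let $G_S(\mathbf l)=\mathbb E\prod_kp_S(l_k)$. This is the probability of seeing the labels $\mathbf l$ at $t$ points drawn conditionally independently given $Z_S$. Draw $n$ groups from $w$ and one such tuple of points for each. For each $\mathbf l$, fit $\widehat G_S(\mathbf l)$ by least squares over the closure $\mathcal F_{\mathbf l}$ of the functions $S\mapsto G_S(\mathbf l)$ that classifiers can produce. Return $\sum_{\mathbf l}B_{\mathbf l}(\widehat p)\widehat G_S(\mathbf l)$, where $\widehat p$ uses the first label of each tuple. By Lemma 10, the expected error is at most
$$
\frac\varepsilon3+\sum_{\mathbf l}\Big(2\|B_{\mathbf l}\|_\infty\sqrt{\mathcal R_n(\mathcal F_{\mathbf l})}+\mathbb E|B_{\mathbf l}(\widehat p)-B_{\mathbf l}(p)|\Big). \tag{9}
$$

*2) Large Rademacher averages give codes.* The idea of this step is due to Briët et al. (2017). We claim that
$$
m\ge t^2n_LM/\gamma^2\ \text{ and }\ n>D_t(m,\gamma)\quad\Longrightarrow\quad\mathcal R_n(\mathcal F_{\mathbf l})\le2\gamma. \tag{10}
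$$
Otherwise there are groups $S_j$ and classifiers $g_\sigma$ with $\mathbb E\,n^{-1}\sum_j\sigma_jG^{g_\sigma}_{S_j}(\mathbf l)>2\gamma$.

The quantity $G_S(\mathbf l)$ is a sum over cells of $\prod_kv_{l_k}/\|v\|_1^{t-1}$, where $v$ is the vector of joint probabilities of the cell and the labels. The partial derivatives of this function are at most $t$ in absolute value. Replacing the law of $\mathbf X$ by the empirical law of $m$ i.i.d. points therefore changes $G_S(\mathbf l)$ by at most $t\sqrt{n_LM/m}\le\gamma$ in mean. So for some points $x_1,\dots,x_m$, the empirical versions satisfy
$$
\mathbb E\,\frac1n\sum_j\sigma_j\widetilde G^{g_\sigma}_{S_j}(\mathbf l)\ge\gamma .
$$
Set $C_k(\sigma)_u=1$ if $g_\sigma(x_u)=l_k$, and $-1$ otherwise. To generate $U_j$, draw a cell of $Z_{S_j}$ with its empirical probability, and then $t$ independent uniform indices of points in that cell. Each $U_{jk}$ is uniform on $[m]$, and
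$$
\widetilde G^{g_\sigma}_{S_j}(\mathbf l)=\mathbb E\prod_k\frac{1+C_k(\sigma)_{U_{jk}}}2=2^{-t}\sum_{T\subseteq[t]}\mathbb E\prod_{k\in T}C_k(\sigma)_{U_{jk}}.
$$
Some $T$ thus has advantage at least $\gamma$. Replacing $C_k$ by the all-ones vector for $k\notin T$ gives a code of dimension $n$. This contradicts $n>D_t(m,\gamma)$ and proves (10).

*3) Parameters.* Choose $\gamma$ so that $2\sqrt{2\gamma}\sum_{\mathbf l}\|B_{\mathbf l}\|_\infty\le\varepsilon/3$. By uniform continuity, choose $n_1\ge1$ so that the terms with $\widehat p$ in (9) total at most $\varepsilon/3$ for $n\ge n_1$. Take an integer $A\ge\max\{t^2n_L/\gamma^2,\ t(1+n_1)\}$ and $n=D_t(AM,\gamma)+n_1$. The risk is at most $\varepsilon$. Since $D_t\ge1$, the number of evaluations is $tn\le A\,D_t(AM,\gamma)$. □

**Lemma 12.** *Let $t\ge2$. A binary $(t,\delta,\eta)$-LDC with $n$ message bits and length $m$ gives $D_t(2m,\gamma)\ge n$ for $\gamma=2^{1-t}\eta/(1+t/\delta)$. Conversely, for fixed $t$ and $\gamma$ there are $\delta,\eta>0$ for which a binary $(t,\delta,\eta)$-LDC of length $tm$ with $\Omega(D_t(m,\gamma))$ message bits exists.*

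**Proof.** By Katz and Trevisan (2000), an LDC has decoders that succeed on uncorrupted words with probability at least $1/2+\eta$ and read each position with probability at most $t/(\delta m)$. Pad their queries with uniform positions to obtain $t$-tuples. Each coordinate then takes each value with probability at most $\omega/m$, where $\omega=1+t/\delta$.

Expand the output of the decoder in products of the symbols read. For some $T\subseteq[t]$, the term indexed by $T$ has average correlation at least $2^{1-t}\eta$ with the message bit. Replace its coefficient, which lies in $[-1,1]$, by a random sign $\tau$ with that conditional mean. Let $C_k$ be the codeword for $k\in T$ and the all-ones vector otherwise.

Use this decoder with probability $1/\omega$. Otherwise use an independent fair sign $\tau$ and a tuple chosen to make the overall marginals uniform. Finally, extend each $C_k$ to $[m]\times\{\pm1\}$ by $C_k(\sigma)_{(u,e)}=e\,C_k(\sigma)_u$, and draw the $t$ signs $e$ uniformly with product $\tau$. This gives the first statement.

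For the converse, the concatenation of $C_1,\dots,C_t$ is a code of length $tm$ whose decoders read each position with probability $1/m$. They succeed with probability at least $(1+\gamma)/2$ on average over messages and indices. Lemma 1.11 of Briët et al. (2017) turns such an average-case smooth code into an LDC with the same length and number of queries, losing only constant factors in the other parameters. □

**Proof of Corollary 7.** (a) The Hadamard code has $C_1(\sigma)_u=C_2(\sigma)_u=\prod_j\sigma_j^{u_j}$ for $u\in\mathbb F_2^n$, and its decoder reads $(u,u+e_j)$. It shows that $D_2(2^n,1)\ge n$, so Theorem 6(i) gives the lower bound.

For the upper bound, use (9) with $t=2$, where the $B_{\mathbf l}$ do not depend on $\varepsilon$. Here $G_S(l,l')=\langle\mathbb 1_l,P_S\mathbb 1_{l'}\rangle$. Lemma 11 gives $\mathcal R_n(\mathcal F_{\mathbf l})\le\sqrt{2e\lceil\log M\rceil/n}$, and the bound follows.

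(b) Efremenko (2012) constructs binary three-query LDCs with fixed $\delta,\eta$ and length $\exp(\exp(O(\sqrt{\log n\log\log n})))$. For large $s$, this length is at most $2^s/48$ for some $n\ge\exp(c(\log s)^2/\log\log s)$. Apply Lemma 12 and Theorem 6(i) with $t=3$, and note that the cost is nondecreasing in $M$.

(c) Given a family of polynomial length, Lemma 12 and Theorem 6(i) yield $\varepsilon,\alpha>0$ with $\mathcal N^\zeta(M,\varepsilon)\ge M^\alpha$ for infinitely many $M$. Conversely, such a bound gives $D_t(AM,\gamma)\ge M^\alpha/A$ for infinitely many $M$, by Theorem 6(ii). Lemma 12 then produces a family of polynomial length. □

**Proof of Theorem 9.** We use the classical decoding of Reed–Muller codes along lines (see Yekhanin, 2012).

*1) The classifier.* Let $f_1$ be a uniformly random homogeneous polynomial of degree $K-1$ in $s+1$ variables over $\mathbb F_K$. These polynomials form a space of dimension $D=\binom{K+s-1}s$. Let $f_0$ be an independent uniformly random polynomial of degree at most $K-2$. Put
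$$
g(W)=(-1)^{\operatorname{Tr}(f_0(W)+f_1(W))},\qquad\theta_v=(-1)^{\operatorname{Tr}f_1(v)},
$$
where $\operatorname{Tr}$ is the trace onto $\mathbb F_2$, and $W$ is read from the coordinate features.

A random group consists of linearly independent forms with probability at least $1-\sum_{i\ge2}K^{-i}\ge11/12$. The cells of such a group are the $K^s$ lines parallel to a direction $v$, which is uniform by symmetry. For both separations, $\xi_S$ is the average of $|\bar g_\ell-\bar g|$ over these lines $\ell$. Here $\bar g_\ell$ is the mean of $g$ on $\ell$, and $\bar g$ is its overall mean.

*2) Labels on lines.* The sum $\sum_{\lambda\in\mathbb F_K}\lambda^i$ equals $0$ for $0\le i\le K-2$ and $1$ for $i=K-1$. So the product of $g$ over any line with direction $v$ equals $\theta_v$.

Let $A$ be a subset of two distinct such lines $\ell\cup\ell'$. Given $f_1$, the product of $g$ over $A$ has mean zero unless every polynomial of degree at most $K-2$ sums to zero on $A$. Suppose the latter holds. Choose an affine function $\lambda$ that parametrizes $\ell'$, and an affine function $\mu$ that equals $0$ on $\ell$ and $1$ on $\ell'$. The polynomials $\mu\lambda^i$ give
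$$
\sum_{A\cap\ell'}\lambda^i=0\qquad(0\le i\le K-3).
$$
The same equations hold for $\ell'\setminus A$. By the Vandermonde determinant, a nonempty set satisfying them has at least $K-1$ points. Since $K\ge4$, the set $A\cap\ell'$ is empty or all of $\ell'$. The same is true for $\ell$.

Hence, given $f_1$, the label vectors on lines with direction $v$ are pairwise independent. Each is uniform among the sign vectors with product $\theta_v$.

*3) The measures reveal $\theta_v$.* It follows that $\mathbb E[|\bar g_\ell|\mid f_1]=b_0+b\,\theta_v$, where $b_0$ is a constant and
$$
b=\frac1{K2^K}\sum_{i=0}^K(-1)^i\binom Ki|K-2i|.
$$
The centred second difference of $|K-2i|$ is $4$ at $i=K/2$ and zero elsewhere. Therefore
$$
|b|=\frac{1}{K2^{K-2}}\binom{K-2}{K/2-1}\ge\frac1{\sqrt{2K^3}}.
$$
Given $f_1$, each $\bar g_\ell$ has mean zero and variance $1/K$. Pairwise independence, together with $K\ge4$ and $s\ge6$, gives
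$$
\mathbb E|\xi_S-b_0-b\,\theta_v|\le2K^{-(s+1)/2}\le0.18\,|b|. \tag{11}
$$

*4) Many $\theta_v$ remain unknown.* Suppose that $N\le D/2$. Reveal to the procedure $f_0$ and the value of $f_1$ at each evaluated point. Even for an adaptive procedure, $f_1$ is then conditionally uniform among the solutions of these linear equations. So $\theta_v$ is a fair sign unless evaluation at $v$ lies in the span of the $N$ observed evaluation functionals.

A nonzero polynomial of degree less than $K$ is a nonzero function. Hence the evaluations at some nonzero points $v_1,\dots,v_D$ form a basis of the dual space. The same holds for $Tv_1,\dots,Tv_D$, for every invertible linear map $T$. At most $N$ members of each such basis lie in the observed span. Averaging over $T$ shows that at most a fraction $N/D\le1/2$ of all directions do.

For every other direction, any estimate has conditional mean distance at least $|b|$ from $b_0+b\,\theta_v$. By (11), the risk is at least
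$$
\tfrac{11}{12}\big(\tfrac12-0.18\big)|b|>\tfrac15K^{-3/2}.\qquad\square
$$
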